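# Optimal Sampling for the Detection of Long Edges: A Counting Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector that reads only $s$ pixels of an $n\times n$ image must decide which ones to read. Horev, Nadler, Arias-Castro, Galun, and Basri studied this choice for nonadaptive detection of a straight fiber crossing an image in white Gaussian noise, with the worst-case Kullback–Leibler divergence as the criterion. They showed that, when $n$ divides $s$, whole columns are optimal and every optimal scheme reads $s/n$ pixels per row. We obtain both statements from one chain of inequalities, proved in a few lines. The proof covers every budget, and every family of fibers that includes the rows and whose members meet all columns. We also give an exact version of their bound on the contrast detectable in a strip. The bound holds as stated when pixel responses are taken at the nearest grid position. Under linear interpolation, the contrast must in general be replaced by the mean response.

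**Key words.** edge detection, sublinear algorithms, optimal sampling, Kullback–Leibler divergence

**AMS subject classifications.** 68U10, 62K05, 62F03

## 1. Introduction.

An edge that crosses an image leaves evidence in every column, so one may hope to find it after reading a small part of the image. Horev et al. [3] turned this observation into a sublinear algorithm, which starts by scanning a few vertical strips. Their design rests on the answer to a basic question: Could the same number of pixels be placed to better effect elsewhere?

They proved that, for a natural worst-case criterion, it could not. This optimal sampling theorem consists of Propositions 3.1–3.3 of [3], and we take it as the main theorem of that paper. Its proof writes out two $s$-variate densities and integrates their log-ratio. It then shows that a scheme with unbalanced rows loses to a column scheme, and uses this necessary condition to compare column schemes with an optimal one. Budgets below $n$ receive a separate argument.

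In this note we replace these steps by a single estimate, valid for each scheme on its own. In suitable units, *the worst-case divergence is at least the number of whole columns sampled, and at most the number of samples in the emptiest row.* All three propositions can be read off from this estimate. It requires neither divisibility of the budget nor the exact overlap of a slanted fiber with a set of columns.

Section 2 describes the model, and section 3 contains the complete proof. Section 4, which is independent of it, treats the other formal result of [3], Lemma 4.1 on detectable contrast. Section 5 discusses the scope of the results. Appendix A gives a condition under which column schemes are the only optimal ones.

**1.1. Related work.** The closest work, and the only earlier proof of the theorem known to us, is [3]. That proof is already elementary. The formula for the divergence as an overlap, the use of horizontal fibers, and the column schemes all come from it. Our gain is a shorter and more general argument from these ingredients, rather than a new principle.

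Additivity of the divergence over independent observations goes back to Kullback and Leibler [4]. Castro [2, section 3.1] uses the same accounting, one observation at a time, in adaptive sensing. He solves the resulting max-min allocation problem for symmetric families of supports and a continuously divisible budget. Applied to the rows, his Lemma 3.1 gives our upper bound on the optimum without the integer part.

Among later works, Wang et al. [6] extend strip-based detection to curved edges, and Ofir et al. [5] derive approximate detection thresholds for matched filters. Both [3] and [5] neglect the effect of interpolation on the variance of a response, an approximation that section 4 avoids. No result from these papers is assumed in our proofs.

## 2. Problem setup.

A pixel is a point $p=(x,y)\in\{1,\dots,n\}^2$, lying in column $x$ and row $y$. The observed image is a noise-free image plus independent $N(0,\sigma^2)$ variables $\xi_p$, where $\sigma>0$.

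Fix an intensity $\mu\neq0$ and a family $\mathcal C$ of sets of pixels, called *fibers*, with two properties:

- **(F1)** Every row is a fiber.
- **(F2)** Every fiber contains a pixel of every column.

The alternatives in [3] are the straight fibers, one pixel wide, joining $(1,i)$ to $(n,j)$ for $1\le i,j\le n$. Those with $i=j$ are the rows, and each of them occupies at least one pixel per column. Thus (F1) and (F2) hold.

Under the null hypothesis $H_0$ the noise-free image is zero. Under the alternative $H_F$ it equals $\mu$ on the fiber $F$ and zero elsewhere. A *sampling scheme* with budget $s\le n^2$ is a set $A$ of $s$ pixels, chosen in advance. Let $P_0$ and $P_F$ be the densities of the sampled values under the two hypotheses. As in [3, (3.4)–(3.5)], set

$$
M(A)=\min_{F\in\mathcal C}KL(P_0\|P_F),\qquad KL(P_0\|P_F)=\mathbb E_{H_0}\log\frac{P_0}{P_F}.
$$

A scheme is *optimal* if it maximizes $M$ among all schemes with the same budget.

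## 3. A counting approach to optimal sampling.

Let $c(A)$ be the number of whole columns contained in $A$, and let $r(A)$ be the smallest number of pixels that $A$ has in any row. Put $\kappa=\mu^2/(2\sigma^2)>0$.

**Theorem 3.1.** *Assume* (F1) *and* (F2). *Every scheme $A$ with budget $s$ satisfies*

$$
c(A)\;\le\;M(A)/\kappa\;\le\;r(A)\;\le\;\lfloor s/n\rfloor. \tag{3.1}
$$

*Moreover, the following hold.*

(i) *Every scheme containing $\lfloor s/n\rfloor$ whole columns is optimal, and the optimal value is $\kappa\lfloor s/n\rfloor$.*

(ii) *Every optimal scheme has at least $\lfloor s/n\rfloor$ pixels in each row, and hence exactly $s/n$ when $n$ divides $s$.*

(iii) *If $s<n$, then for every scheme there is a horizontal fiber $F$ with $P_F=P_0$ at all intensities $\mu$.*

*Proof.* By independence, $\log(P_0/P_F)$ is a sum over the sampled pixels. A pixel outside $F$ contributes zero. Under $H_0$, a pixel $p\in F$ contributes $[(\xi_p-\mu)^2-\xi_p^2]/(2\sigma^2)$, which has mean $\kappa$. So $M(A)/\kappa=\min_F|A\cap F|$. This minimum is at least $c(A)$ by (F2) and at most $r(A)$ by (F1). Since $n\,r(A)\le s$, we obtain (3.1).

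Schemes with $c(A)=\lfloor s/n\rfloor$ exist and make all terms of (3.1) equal, which gives (i). For an optimal scheme the last three terms are therefore equal, which gives (ii). If $s<n$, then $r(A)=0$, and an unsampled row gives (iii). ∎

*Remark* 1. Parts (iii), (ii), and (i) contain Propositions 3.1, 3.2, and 3.3 of [3], respectively. Parts (i) and (ii) also settle budgets not divisible by $n$, which [3] addresses in a remark without proof.

*Remark* 2. Gaussian noise serves only to evaluate $\kappa$. The proof of (3.1), (i), and (ii) applies to independent pixels with any background law $Q_0$ and fiber law $Q_1$, provided that $\kappa=KL(Q_0\|Q_1)$ is positive and finite.

## 4. Theoretical analysis of detection in a strip.

We turn to the contrast at which an edge is found in a strip of $L\ge2$ adjacent columns. This too can be settled one column at a time. We first recall the test of [3].

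*Pixel and edge responses.* Fix an integer $w\ge1$. For a half-integer height $h$, the *pixel response* $R(x,h)$ is the average of the $w$ pixels of column $x$ immediately above $h$, minus the average of the $w$ pixels immediately below. Its variance is $2\sigma^2/w$.

A *feasible segment* $\Gamma$ is straight, has slope in $[-1,1]$, and has heights $y_1,\dots,y_L$ in the columns of the strip, with $y_1$ and $y_L$ half-integers. We assume that all pixels needed below lie inside the image. The *edge response* is the trapezoidal sum

$$
R(\Gamma)=\sum_{x=1}^L b_xX_x,\qquad b_1=b_L=\frac1{2(L-1)},\qquad b_x=\frac1{L-1}\quad(1<x<L), \tag{4.1}
$$

where $X_x$ is given by one of two rules.

- *Interpolation,* as in [3]: $X_x$ is the value at $y_x$ of the piecewise linear interpolant of $R(x,\cdot)$.
- *Rounding:* $X_x=R(x,h_x)$, where $h_x=\lceil y_x\rceil-\tfrac12$ is a half-integer nearest to $y_x$.

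The rules coincide at slopes $0$ and $\pm1$. The weights satisfy $\sum b_x=1$ and $\sum b_x^2=1/\tilde L$, where $\tilde L=(L-1)^2/(L-3/2)$. Put $\tau=\sqrt{2\sigma^2/(w\tilde L)}$.

The segment is *detected* at threshold $t\ge0$ if $|R(\Gamma)|>t$. With $N_L\le 2nL$ feasible segments and a nominal false detection rate $\alpha_s$, the threshold chosen in [3] is

$$
t_s=\tau\sqrt{2\ln N_L-\ln\ln N_L-\ln4\pi-2\ln\alpha_s}.
$$

We say that $\Gamma$ is an *edge of contrast* $\mu(\Gamma)=|u-u'|$ if, in every column of the strip, the noise-free image equals $u$ on the $w$ pixels just above $\Gamma$ and $u'$ on the $w$ pixels just below. A pixel lying on $\Gamma$ counts as above it. Let $\Phi$ be the standard normal distribution function.

**Lemma 4.1.** *Under either rule, for $0<\delta\le1/2$, a feasible segment $\Gamma$ is detected with probability at least $1-\delta$ if*

$$
|\mathbb E R(\Gamma)|\ \ge\ t+\tau\,\Phi^{-1}(1-\delta). \tag{4.2}
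$$

*Under rounding, this holds for all $0<\delta<1$, and every feasible edge has $|\mathbb ER(\Gamma)|=\mu(\Gamma)$.*

*Proof.* The $X_x$ use different columns, so they are independent Gaussians. Each is a convex combination of pixel responses. By the triangle inequality in $L^2$, its standard deviation is at most $\sigma\sqrt{2/w}$, with equality for $x=1$ and under rounding. Hence $R(\Gamma)$ is Gaussian with standard deviation $\tau'\in(0,\tau]$, and $\tau'=\tau$ under rounding. With $z=\Phi^{-1}(1-\delta)$, condition (4.2) gives

$$
\Pr(|R(\Gamma)|>t)\ \ge\ \Phi\!\left(\frac{|\mathbb ER(\Gamma)|-t}{\tau'}\right)\ \ge\ \Phi\!\left(\frac{\tau z}{\tau'}\right)\ \ge\ 1-\delta
$$

whenever $z\ge0$ or $\tau'=\tau$. Finally, $h_x$ separates the pixels on the two sides of an edge, so under rounding every $X_x$ has mean $u-u'$. ∎

Lemma 4.1 of [3] is the case $t=t_s$, with $\mu(\Gamma)$ on the left of (4.2). It is derived there by taking the response to have mean $\mu(\Gamma)$ and, approximately, variance $\tau^2$. In that idealized model the last display proves it. Rounding makes the idealization exact at every feasible slope.

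For two strips with total budget $2nL=n^\beta$, where $1<\beta<2$ and $\alpha_s,\delta$ are fixed, the right side of (4.2) at $t=t_s$ is

$$
O\!\left(\sigma\sqrt{\frac{\ln n}{w\,n^{\beta-1}}}\right).
$$

This is the tradeoff between contrast and budget found in [3].

*Remark* 3. Under interpolation, the mean response in (4.2) cannot in general be replaced by the contrast. Take $L\ge3$ odd and an edge of slope $1/2$, with the noise-free image constant over at least $w+1$ pixels on each side. In each even column, $X_x$ is the average of two responses whose means are $u-u'$ and $(1-1/w)(u-u')$. In each odd column its mean is $u-u'$. The even columns have total weight $1/2$, so

$$
|\mathbb ER(\Gamma)|=\Bigl(1-\frac1{4w}\Bigr)\mu(\Gamma).
$$

Now set $\mu(\Gamma)=t_s+\tau\Phi^{-1}(1-\delta)$ and let $n\to\infty$ with $L,w,\sigma,\alpha_s,\delta$ fixed. Then $t_s-|\mathbb ER(\Gamma)|\to\infty$, while the variance remains at most $\tau^2$. The probability that this segment passes the threshold therefore tends to zero.

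## 5. Discussion.

The optimality of column sampling depends on two incidences only: rows are fibers, and fibers meet columns. Theorem 3.1 thus applies equally to families of thick or curved fibers, as long as (F1) and (F2) hold. Like the original theorem, it concerns nonadaptive schemes and the worst-case divergence. It does not assert that columns minimize the error probability of the composite test.

Section 4 concerns direct evaluation of (4.1), which takes $O(nL^2)$ operations per strip. The implementation in [3] reduces this to $O(nL\log L)$ by the recursion of Brandt and Dym [1], which introduces further interpolation. We have not analyzed that recursion, and we do not claim its running time for the rounded responses.

## Appendix A. Uniqueness for fibers with subpixel end points.

It is noted in [3] that, for the fibers with integer end points used there, some optimal schemes are not unions of columns. These exceptions disappear once subpixel end points are admitted.

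For adjacent rows $y,y'$ and $1\le m<n$, a *one-step fiber* follows row $y$ in columns $x\le m$ and row $y'$ in columns $x>m$. It is a digital straight line: in each column it takes the pixel nearest to the height

$$
\frac{y+y'}2+\frac{(y'-y)(x-m-1/2)}{n}.
$$

**Proposition A.1.** *Suppose that $\mathcal C$ satisfies* (F1) *and* (F2) *and contains all one-step fibers. If $s=kn$ with $k$ an integer, the optimal schemes are exactly the unions of $k$ columns.*

*Proof.* Unions of $k$ columns are optimal by Theorem 3.1. Conversely, let $A$ be optimal. By that theorem and its proof, $A$ has exactly $k$ pixels in each row and at least $k$ on each fiber.

Let $a_y(m)$ count the pixels of $A$ in row $y$ and columns $1,\dots,m$. A one-step fiber gives $a_y(m)+k-a_{y'}(m)\ge k$. Exchanging $y$ and $y'$ shows that $a_y(m)=a_{y'}(m)$, which also holds for $m=0$ and $m=n$. Thus $a_y(m)-a_y(m-1)$, the indicator that $(m,y)\in A$, does not depend on $y$. Each column is therefore sampled entirely or not at all. ∎

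## REFERENCES

[1] A. Brandt and J. Dym, *Fast calculation of multiple line integrals*, SIAM J. Sci. Comput., 20 (1999), pp. 1417–1429.

[2] R. M. Castro, *Adaptive sensing performance lower bounds for sparse signal detection and support estimation*, Bernoulli, 20 (2014), pp. 2217–2246.

[3] I. Horev, B. Nadler, E. Arias-Castro, M. Galun, and R. Basri, *Detection of long edges on a computational budget: A sublinear approach*, SIAM J. Imaging Sci., 8 (2015), pp. 458–483.

[4] S. Kullback and R. A. Leibler, *On information and sufficiency*, Ann. Math. Statistics, 22 (1951), pp. 79–86.

[5] N. Ofir, M. Galun, S. Alpert, A. Brandt, B. Nadler, and R. Basri, *On Detection of Faint Edges in Noisy Images*, preprint, arXiv:1706.07717, 2017.

[6] Y.-Q. Wang, A. Trouvé, Y. Amit, and B. Nadler, *Detecting curved edges in noisy images in sublinear time*, J. Math. Imaging Vision, 59 (2017), pp. 373–393.
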